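\documentclass{scrartcl}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cost}{\mathsf{cost}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\rk}{\mathsf{rk}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Sharp $\sqrt2$ Threshold for Approximating $k$-means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle
\begin{abstract}
Lee, Schmidt and Wright showed that Euclidean $k$-means is NP-hard to approximate within a factor of $1.0013$. Their point sets have only two distances, whose ratio is $\sqrt2$. We prove that no larger ratio could have served. For every fixed $\alpha>\sqrt2$, $k$-means has a polynomial-time approximation scheme on all point sets in which any two different distances differ by a factor of at least $\alpha$. The dimension, the number of clusters and the number of distances are unrestricted. With two distances, the problem can even be solved exactly. For every finite set of allowed distances, this decides whether $k$-means has an approximation scheme or is APX-hard.
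\end{abstract}

In the \emph{$k$-means problem}, we are given a set $P\subset\mathbb{Q}^d$ of $n$ points and an integer $k\le n$. The task is to split $P$ into clusters $C_1,\dots,C_k$ so as to minimize $\sum_i\cost(C_i)$, where
\[
\cost(C)=\min_{c\in\mathbb{R}^d}\sum_{x\in C}\|x-c\|^2=\frac1{2|C|}\sum_{x,y\in C}\|x-y\|^2 .
\]
A polynomial-time approximation scheme (PTAS) is known if $k$ is constant~\cite{KSS10}, if the dimension is constant~\cite{CKM19,FRS19}, or if the optimum satisfies a stability condition~\cite{ABS10}. Without such assumptions there are constant-factor algorithms; see~\cite{ACC26} for a recent one.

Awasthi et al.~\cite{ACKS15} proved that the general problem is APX-hard, and Lee, Schmidt and Wright~\cite{LSW17} obtained the explicit factor $1.0013$. Both reductions start from a graph and represent the edge $e=(v_i,v_j)$ by the point $x_e=b_i+b_j$, where $b_1,b_2,\dots$ are orthonormal. Later work~\cite{CK19,CKL22} raised the factor to $1.06$ under randomized reductions, and to $1.36$ under a form of the Johnson Coverage Hypothesis.

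Two of the points $x_e$ are at distance $\sqrt2$ if their edges meet, and at distance $2$ otherwise. So two distances with ratio $\sqrt2$ already make $k$-means hard. It is easy to lower this ratio by giving each point a private coordinate. One would rather raise it, so that mistakes become more expensive, and in a general metric space nothing prevents a ratio of $2$. Can the ratio be raised in Euclidean space, perhaps with the help of further distances? More generally, which sets of distances make $k$-means hard to approximate?

We show that the instances of~\cite{ACKS15,LSW17} lie exactly on the boundary. Call a point set \emph{$\alpha$-lacunary} if any two of its distances $0<\rho<\rho'$ satisfy $\rho'\ge\alpha\rho$. For every $\alpha>\sqrt2$, these sets admit a PTAS. They include all ultrametrics whose distances are powers of $\alpha$, but need not be ultrametric. For example, take a disjoint union of cliques and attach a pendant vertex to each vertex. The adjacency matrix $A$ has no eigenvalue below $-(1+\sqrt5)/2$, so $\frac53I+A$ is the Gram matrix of a $\sqrt{5/2}$-lacunary set. Since $k$ and even the doubling dimension are unbounded, and no stability is assumed, the schemes above do not apply. To our knowledge, only constant factors were known for lacunary sets.

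The key observation is that lacunarity forces certain difference vectors to be either orthogonal or at an angle whose cosine exceeds $1/2$ in absolute value. Such vectors cannot form a long path. We deduce that within any bounded range of scales, the matrix of squared distances has bounded rank-width.

Several ingredients come from earlier work. The correspondence between two-distance sets and graphs goes back to Einhorn and Schoenberg~\cite{ES66}. The ratio $\sqrt2$ corresponds to the least eigenvalue $-2$, and graphs with least eigenvalue above $-2$ were classified by Doob and Cvetkovi\'c~\cite{DC79}. For two distances we adapt the large-clique method of Hoffman~\cite{H77} and Kim, Koolen and Yang~\cite{KKY16}; the objective then becomes a sum of densities, as studied in~\cite{DBM12}. For more distances we grow balls as in the flip-flatness theorem of Dreier et al.~\cite{DMST23}, and end with many parallel paths, as in M\"ahlmann's characterization of shrub-depth~\cite{M25}. The algorithm uses the sampling lemma of Inaba, Katoh and Imai~\cite{IKI94} and a shifting argument in the style of~\cite{HM85}.

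\section{Main Result}

We prove the following two theorems.

\begin{theorem}\label{thm:main}
For every fixed $\alpha>\sqrt2$, $k$-means has a PTAS on $\alpha$-lacunary point sets.
\end{theorem}

\begin{theorem}[proved in Appendix~\ref{app:two}]\label{thm:two}
For every fixed $\alpha>\sqrt2$, $k$-means can be solved exactly in polynomial time on $\alpha$-lacunary point sets with two distances.
\end{theorem}

The exponents of the running times come from Ramsey's theorem, and we do not estimate them. We do not know whether Theorem~\ref{thm:two} extends to three distances. The bound $\sqrt2$ is optimal in both theorems.

\begin{corollary}
Let $D$ be a finite set of positive rationals, or the set of integer powers of a rational greater than $1$. Consider $k$-means on point sets whose squared distances lie in $D$.
\begin{itemize}
\item If $D$ contains numbers $\delta_1<\delta_2\le2\delta_1$, then the problem is APX-hard.
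\item Otherwise, it has a PTAS.
\end{itemize}
\end{corollary}
\begin{proof}
The second case follows from Theorem~\ref{thm:main}. For the first, \cite{LSW17} shows that for $n$ points $x_e=b_i+b_j$ it is NP-hard to distinguish optimal cost $n-k$ from optimal cost at least $1.0013(n-k)$. Let $a=(\delta_2-\delta_1)/2$ and $a'=\delta_1-\delta_2/2\ge0$. Replace $x_e$ by $\sqrt a\,x_e+\sqrt{a'}\,b_e$, where $b_e$ is a new basis vector. (Writing $a$ and $a'$ as sums of four rational squares makes the coordinates rational.) The squared distances become $\delta_1$ and $\delta_2$. A partition into $k$ nonempty clusters of cost $z$ now costs $az+a'(n-k)$. The gap is therefore $1+0.0013(\delta_2/\delta_1-1)$.
\end{proof}

We turn to Theorem~\ref{thm:main}. Write $\delta(x,y)=\|x-y\|^2$. For a finite point set $Y$ and $Z\subseteq Y$, let $\rk(Z)$ be the rank of the matrix $(\delta(x,y))_{x\in Z,\,y\in Y\setminus Z}$. Like the cut-rank function of any symmetric matrix, $\rk$ is symmetric and submodular, vanishes on $\emptyset$, and is at most $1$ on singletons. A set $W\subseteq Y$ is \emph{well-linked} if $\rk(Z)\ge\min(|W\cap Z|,|W\setminus Z|)$ for all $Z\subseteq Y$. Oum and Seymour proved the following for all integer-valued functions with these properties.

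\begin{theorem}[\cite{OS06,OS07}]\label{thm:os}
If $Y$ has no well-linked set of size $w$, then there is a rooted binary tree with leaf set $Y$ such that the set $Z$ of leaves below any node satisfies $\rk(Z)\le w$. For fixed $w$, such a tree can be found in polynomial time.
\end{theorem}

The next lemma is the geometric core of the proof. It is shown in Sections~\ref{sec:patterns} and~\ref{sec:width}.

\begin{lemma}\label{lem:width}
For all $\alpha>\sqrt2$ and $\Delta\ge1$ there is a $w$ such that no $\alpha$-lacunary set $Y$ with squared distances in $[1,\Delta]$ has a well-linked set of size $w$.
\end{lemma}

Our centers will be means of $m$-tuples of points. Given a list of tuples from $Y^m$ and a point $y\in Y$, let $t_y$ be the number of tuples equal to $(y,\dots,y)$. Let $e_y$ be the least squared distance from $y$ to the mean of a tuple in the list. Section~\ref{sec:dp} derives the following from Lemma~\ref{lem:width}.

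\begin{lemma}\label{lem:dp}
Fix $\alpha>\sqrt2$, $\Delta$ and $m$. Suppose we are given an $\alpha$-lacunary set $Y$ with squared distances in $[1,\Delta]$, an integer $t\ge1$ in unary, and polynomial-time computable functions $\varphi_y$. Then a list of $t$ tuples from $Y^m$ that minimizes $\sum_{y\in Y}\varphi_y(t_y,e_y)$ can be found in polynomial time.
\end{lemma}

We can now describe the algorithm. Let $P$ be $\alpha$-lacunary with optimal cost $\OPT$, and let $0<\varepsilon<1$. Set $m=\lceil1/\varepsilon\rceil$ and $\ell=m^2$. The algorithm tries every offset $\xi\in\{0,\dots,\ell-1\}$ and uses the scales $d_j=2^{j\ell+\xi}$, $j\in\mathbb{Z}$.

A \emph{cell of level $j$} is a connected component of the graph on $P$ that joins points at distance at most $d_j$. Such a cell has diameter at most $4d_j$. Indeed, follow a path in this graph from a point $x$. If one step increases the distance from $x$ from $\rho$ to $\rho'$, then $(1-1/\alpha)\rho'\le\rho'-\rho\le d_j$, so $\rho'<4d_j$.

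The cells form a tree. We keep the levels from one where $d_j$ is below the least distance of $P$ to one where $d_j$ is at least twice the diameter of $P$. Polynomially many levels suffice. The leaves are singletons and the root is $P$. Pick a representative point in every cell.

For each cell $K$ and $1\le t\le k$ we compute a number $T_K(t)$. For leaves, $T_K(t)=0$. Now let $K$ have level $j+1$. Let $Y$ be the set of representatives of its children, and let $K_y$ be the child represented by $y$. We define $T_K(t)$ as the minimum of $\sum_{y\in Y}\varphi_y(t_y,e_y)$ over all lists of $t$ tuples from $Y^m$, where
\begin{equation}\label{eq:rec}
\varphi_y(t_y,e_y)=
\begin{cases}
T_{K_y}(t_y)&\text{if }t_y\ge1,\\
|K_y|\bigl((1+\varepsilon)e_y+128\,d_j^2/\varepsilon\bigr)&\text{if }t_y=0.
\end{cases}
\end{equation}
The distances in $Y$ lie between $d_j$ and $4d_{j+1}$. After scaling, Lemma~\ref{lem:dp} applies with $\Delta=4^{\ell+2}$, so all these numbers are computed in polynomial time. Sections~\ref{sec:compl} and~\ref{sec:sound} compare $T_P(k)$ with $\OPT$.

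\subsection{Forbidden Patterns}\label{sec:patterns}

Suppose that Lemma~\ref{lem:width} fails for some $\alpha$ and $\Delta$. Then for every $w$ there is a counterexample $Y$ with a well-linked set $W$ of size $w$. In this subsection and the next, all objects depend on $w$. A quantity is \emph{bounded} if it stays bounded as $w\to\infty$, and a set is \emph{large} if its size tends to infinity. We pass to subsequences freely, so every set may be assumed to be either large or of bounded size.

The function $\delta$ takes boundedly many values on $Y$, and any two of them, including $0$, differ by at least $1$. Put
\[
\theta=1-1/\alpha^2>1/2 .
\]
If $\sigma<\tau$ are values of $\delta$, then $\tau-\sigma\ge\theta\tau$. We also use the identity
\begin{equation}\label{eq:ip}
2\langle x-x',z-z'\rangle=\delta(x,z')+\delta(x',z)-\delta(x,z)-\delta(x',z').
\end{equation}

\begin{lemma}\label{lem:typical}
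Let $I$ be large, and let $S_a\subseteq Y$, $a\in I$, be nonempty sets such that $\delta(x,x')=\sigma$ whenever $x\in S_a$, $x'\in S_b$ and $a\ne b$. Then for every $y\in Y$ there is a value $\tau$ such that, for all but at most $8\Delta^2+1$ indices $a$, we have $\delta(y,x)=\tau$ for all $x\in S_a$. Moreover, $\tau\ge\sigma$.
\end{lemma}
We call $\tau$ the \emph{typical value} of $y$ on the family $(S_a)$.
\begin{proof}
Set one index aside and take a point $o$ from its set. Among the other indices, choose a maximal family of disjoint pairs $\{a,b\}$ for which there are $x\in S_a$ and $x'\in S_b$ with $\delta(y,x)\ne\delta(y,x')$. By~\eqref{eq:ip}, the vectors $x-x'$ of different pairs are orthogonal, and $|\langle x-x',y-o\rangle|\ge1/2$. By Bessel's inequality there are at most $4\Delta^2$ pairs. By maximality, $\delta(y,\cdot)$ has a single value $\tau$ on the remaining sets.

If $t$ sets remain, pick one point from each. Their average squared distance to their centroid is $\sigma(t-1)/(2t)$, so $\tau\ge\sigma(t-1)/(2t)$. For $\sigma>0$ and large $t$ this exceeds $\sigma/\alpha^2$, and lacunarity gives $\tau\ge\sigma$.
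\end{proof}

Consider tuples $x_a=(x_{a,1},\dots,x_{a,p})$ of points of $Y$, indexed by a large ordered set $I$. We call $1,\dots,p$ the \emph{positions}. The tuples form an \emph{array} if $\delta(x_{a,i},x_{b,j})$ depends only on $i$, $j$ and on whether $a<b$, $a=b$ or $a>b$. Similarly, tuples $x_{ab}$ indexed by a product $I\times J$ of large ordered sets form a \emph{grid} if $\delta(x_{ab,i},x_{a'b',j})$ depends only on $i$, $j$, the order relation of $a$ to $a'$, and that of $b$ to $b'$.

By Ramsey's theorem and its product version~\cite{GRS90}, any family of tuples of bounded length becomes an array, respectively a grid, after shrinking the index sets to large subsets. If $Y$ is colored with boundedly many colors, we can also make the color at each position constant. We call this \emph{homogenizing} the family.

In an array, the cases $a<b$ and $a>b$ give the same value. To see this, apply Lemma~\ref{lem:typical} to the sets $\{x_{b,j}\}$, $b\in I$, and to $y=x_{a,i}$ with $a$ in the middle of $I$. Hence there are symmetric matrices $f$ and $N$ with
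\[
\delta(x_{a,i},x_{b,j})=f_{ij}\quad(a\ne b),\qquad \delta(x_{a,i},x_{a,j})=f_{ij}-N_{ij}.
\]
Note that $N_{ii}=f_{ii}$. Two distinct positions $i,j$ are \emph{adjacent} if $N_{ij}\ne0$. They are \emph{parallel} if $f_{ii}=f_{ij}=f_{jj}$.

\begin{lemma}\label{lem:array}
Every array has the following properties.
\begin{enumerate}
\item[(a)] Two positions are parallel if and only if their rows in $f$ are equal.
\item[(b)] If $i$ and $j$ are adjacent, then $|N_{ij}|\ge\theta\max(f_{ii},f_{jj})$.
\item[(c)] An induced path of positions has at most $2\theta/(2\theta-1)$ vertices.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Equal rows give $f_{ii}=f_{ij}=f_{jj}$ by symmetry. Conversely, if $i$ and $j$ are parallel, then Lemma~\ref{lem:typical} applies to the sets $\{x_{a,i},x_{a,j}\}$ and to any point $x_{b,l}$. It gives $f_{il}=f_{jl}$.

(b) The typical value of $x_{b,j}$ on the sets $\{x_{a,i}\}$ is $f_{ij}$. Thus $f_{ij}\ge f_{ii}$, and likewise $f_{ij}\ge f_{jj}$. Since $f_{ij}$ and $f_{ij}-N_{ij}$ are different values of $\delta$, we get $|N_{ij}|\ge\theta f_{ij}$.

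(c) Fix $a\ne b$. By~\eqref{eq:ip}, $N$ is the Gram matrix of the vectors $x_{a,i}-x_{b,i}$. On an induced path with $p\ge2$ vertices these vectors are nonzero. Normalize them, and choose their signs so that consecutive inner products are negative. By (b) these inner products are at most $-\theta$, and all others vanish. The squared norm of the sum is at most $p-2\theta(p-1)$, which must therefore be nonnegative.
\end{proof}

In a grid, the same middle-index argument applies to each of the two indices while the other is held fixed. So only the equalities between indices matter, and there are symmetric matrices $f,U,V,N$ with
\[
\delta(x_{ab,i},x_{a'b',j})=
\begin{cases}
f_{ij}&a\ne a',\ b\ne b',\\
f_{ij}-U_{ij}&a=a',\ b\ne b',\\
f_{ij}-V_{ij}&a\ne a',\ b=b',\\
f_{ij}-N_{ij}&a=a',\ b=b'.
\end{cases}
\]
The tuples on a diagonal of the grid form an array with the same $f$ and $N$, and we take adjacency from this array. Call a position $i$ \emph{left} if $U_{ii}\ne0$ and \emph{right} if $V_{ii}\ne0$. The points $x_e$ of a complete bipartite graph form a grid whose only position is both left and right. The next lemma excludes this pattern and its subdivisions when $\alpha>\sqrt2$.

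\begin{lemma}\label{lem:grid}
In a grid, no path of positions leads from a left position to a right position.
\end{lemma}
\begin{proof}
For $a\ne a'$ and $b\ne b'$, the vectors $x_{ab,i}-x_{a'b,i}-x_{ab',i}+x_{a'b',i}$ have Gram matrix $2R$, where $R=N-U-V$. So $R$ is positive semidefinite.

Fix $a$ and apply Lemma~\ref{lem:typical} to the sets $\{x_{ab,i}\}$, $b\in J$, and to a point $x_{a'b',i}$ with $a'\ne a$. This gives $f_{ii}\ge f_{ii}-U_{ii}$, so $U_{ii}\ge0$. If $i$ is left, then $U_{ii}\ge\theta f_{ii}>0$. If $i$ is not left, then Lemma~\ref{lem:typical} applies to the sets $\{x_{ab,i}:a\in I\}$, $b\in J$, and to any point $x_{a'b',j}$. It gives $U_{ij}=0$ for all $j$. The same statements hold for $V$ and right positions. In particular, $R_{ii}\le(1-\theta)f_{ii}$ if $i$ is left or right. No position is both, since then $R_{ii}\le(1-2\theta)f_{ii}<0$.

Take a shortest path from a left to a right position, and number its vertices $1,\dots,p$. It is induced, only $1$ is left, and only $p$ is right. Hence $R_{ij}=N_{ij}$ for distinct $i,j$ on the path. Choose $z\in\{\pm1\}^p$ with $z_iz_{i+1}N_{i,i+1}<0$ for all $i<p$. By Lemma~\ref{lem:array}(b),
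\begin{align*}
\sum_{i,j}z_iz_jR_{ij}
&\le(1-\theta)(f_{11}+f_{pp})+\sum_{1<i<p}f_{ii}-\theta\sum_{i<p}(f_{ii}+f_{i+1,i+1})\\
&=(1-2\theta)\sum_{i=1}^pf_{ii}<0,
\end{align*}
a contradiction.
\end{proof}

\subsection{Bounded Width}\label{sec:width}

A \emph{model} consists of a coloring $\chi$ of $Y$ with boundedly many colors and a symmetric real function $F$ of two colors. Distinct points $x,y$ are \emph{linked} if $\delta(x,y)\ne F(\chi(x),\chi(y))$. We may refine the coloring of a model without changing its graph of links.

\begin{claim}\label{clm:grow}
For every fixed $r\ge0$ there are a model and a large set $I\subseteq W$ such that, in the graph of links, the balls $B_a$ of radius $r$ around the points $a\in I$ are disjoint and no link joins two of them.
\end{claim}
\begin{proof}
For $r=0$, use Ramsey's theorem to find a large $I\subseteq W$ with a single squared distance $\sigma$. Take one color and $F=\sigma$. We pass from $r$ to $r+1$ in three steps.

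\emph{Step 1: the next layer.}
Call a point \emph{outer} if it lies in none of the given balls. Refine $\chi$ so that the color of a point tells whether it is outer and, if not, its link distance from the center of its ball. Shrink $I$ so that all remaining balls use the same set of colors.

For each such color $\gamma$, Lemma~\ref{lem:typical} applies to the sets $B_a\cap\chi^{-1}(\gamma)$. Record the typical values of every outer point $y$ in its color, and reset $F(\chi(y),\gamma)$ to the typical value for $\gamma$. If $\gamma$ belongs to a link distance below $r$, nothing changes, because $y$ has no link to a point of that color. So the balls stay the same, and now every outer point is linked to boundedly many of them.

Let $L_a$ be the set of outer points linked to $B_a$. If $L_a$ is empty for a large set of indices, we keep these and are done. So assume that every $L_a$ is nonempty. We will use the following observation.

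\begin{itemize}
\item[($*$)] Suppose that the tuples of a homogenized array belong to distinct indices $a\in I$, and that at fixed positions each contains a path of $r+1$ links from $a$ to a point of $L_a$. Then consecutive positions of this path are adjacent.
\end{itemize}

Indeed, let $x\in B_a$ and $y$ be consecutive points on one path. Some other tuple belongs to a ball that is not linked to $y$. Let $x'$ be its point at the position of $x$. Then $\delta(x',y)=F(\chi(x),\chi(y))\ne\delta(x,y)$.

\emph{Step 2: colors for the next layer.}
A \emph{frame of size $q$} is an array $(y_{a,1},\dots,y_{a,q})$ over a large subset of $I$ such that $y_{a,j}\in L_a$ for all $j$ and no two positions are parallel. Frames of size $1$ exist by Ramsey's theorem.

Suppose that frames of every fixed size exist, each along some subsequence. A diagonal subsequence then gives large sets $I'\subseteq I$ and $J$, and points $y_{a,j}\in L_a$ for $(a,j)\in I'\times J$, with no two $j$ parallel. Extend each $y_{a,j}$ to a path of $r+1$ links from $a$, and homogenize these paths to a grid. The first position holds the point $a$, so it is left. The last position is right, since otherwise any two remaining $j$ would be parallel. By ($*$), applied to a diagonal, this contradicts Lemma~\ref{lem:grid}.

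So there is a frame whose size $q$ is largest over all subsequences. Restrict $I$ to its index set and let $f^*$ be its matrix $f$. By Lemma~\ref{lem:array}(a), the rows of $f^*$ are distinct. An outer point has \emph{kind $j$} if its typical values on the $q$ families $(\{y_{a,l}\})_{a\in I}$ form row $j$ of $f^*$. The maximality of $q$ and Lemma~\ref{lem:array}(a) give a second observation.

\begin{itemize}
\item[($**$)] Suppose that the tuples of an array belong to distinct indices $a\in I$, and that at fixed positions each contains $y_{a,1},\dots,y_{a,q}$ and a point $z_a\in L_a$. Then the position of $z_a$ is parallel to that of some $y_{a,j}$, and every $z_a$ has kind $j$.
\end{itemize}

In particular, the indices $a$ for which $L_a$ contains a point without a kind cannot form a large set. We discard them.

\emph{Step 3: distances within the next layer.}
Call a pair of distinct indices $a,b$ \emph{good} if $\delta(z,z')=f^*_{jj'}$ whenever $z\in L_a$ has kind $j$ and $z'\in L_b$ has kind $j'$. By Ramsey's theorem, we may assume that all pairs are good or that none is.

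Suppose that none is, and split $I$ into two halves. For $a$ in the first half and $b$ in the second, take violating points $z\in L_a$ and $z'\in L_b$. Form a tuple from a path of $r+1$ links from $a$ to $z$, such a path from $b$ to $z'$, and the frame points of $a$ and of $b$. Homogenize these tuples to a grid in which the kinds $j,j'$ of $z,z'$ are constant, and consider a diagonal. By ($**$), the positions of $z$ and $z'$ are parallel to those of $y_{a,j}$ and $y_{b,j'}$, respectively. By Lemma~\ref{lem:array}(a), the entry of $f$ at the positions of $z$ and $z'$ is therefore $f^*_{jj'}\ne\delta(z,z')$. So these two positions are adjacent. With ($*$), we obtain a path from the position of $a$, which is left, to the position of $b$, which is right. This contradicts Lemma~\ref{lem:grid}.

Hence all pairs are good. This implies that the sets $L_a$ are disjoint. Indeed, a common point of kind $j$ would give $f^*_{jj}=0$. All $y_{a,j}$ would then be one point, linked to every ball, which Step 1 excludes. Finally, add the kind to the color of each outer point that has one, and set $F=f^*_{jj'}$ on pairs of outer colors of kinds $j$ and $j'$. The balls of radius $r+1$ are the sets $B_a\cup L_a$. They are disjoint, and no link joins two of them.
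\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:width}]
Apply Claim~\ref{clm:grow} with an integer $r\ge2\theta/(2\theta-1)$. Suppose that a large set of the balls contain a point at link distance exactly $r$ from their center. In each of them take a shortest path to such a point, and homogenize these paths. There are no links between different balls, so $f_{ij}$ is the value of $F$ on the colors of positions $i$ and $j$. Thus two positions are adjacent exactly when their points are linked. The positions form an induced path with $r+1$ vertices, contrary to Lemma~\ref{lem:array}(c).

So a large set of the balls are connected components of the graph of links. Let $Z$ be the union of half of them. Both $W\cap Z$ and $W\setminus Z$ are large. But $\delta(x,y)=F(\chi(x),\chi(y))$ for all $x\in Z$ and $y\notin Z$, so $\rk(Z)$ is at most the number of colors. Hence $W$ is not well-linked, a contradiction.
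\end{proof}

\subsection{Dynamic Program}\label{sec:dp}

\begin{proof}[Proof of Lemma~\ref{lem:dp}]
By Lemma~\ref{lem:width}, we can compute the tree of Theorem~\ref{thm:os} for a constant $w$. Identify each node with its set $Z$ of leaves. The matrix $(\delta(x,y))_{x\in Z,\,y\notin Z}$ has rank at most $w$, and its entries take a constant number of values. It therefore has a constant number of distinct rows and columns, which we call the rows and columns \emph{of $Z$}. For a tuple $(s_1,\dots,s_m)$ with mean $\mu$,
\begin{equation}\label{eq:mean}
\|y-\mu\|^2=\frac1m\sum_i\delta(y,s_i)-\frac1{2m^2}\sum_{i,j}E_{ij},\qquad E_{ij}=\delta(s_i,s_j).
\end{equation}

A \emph{$Z$-sketch} consists of a symmetric $m\times m$ matrix $E$ of values of $\delta$ and of entries $s_1,\dots,s_m$. Each entry is a point of $Z$ or a column of $Z$, and we require $E_{ij}=\delta(s_i,s_j)$ whenever both entries are points. For $y\in Z$, a sketch determines the right side of the first equation in~\eqref{eq:mean}, and whether all entries equal $y$. So a list of sketches defines $t_y$ and $e_y$ for all $y\in Z$. The $Y$-sketches are exactly the tuples from $Y^m$.

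The \emph{type} of a sketch is obtained by replacing each point by its row. There is a constant number of types, and hence there are $(t+1)^{O(1)}$ multisets of $t$ types. For each node $Z$ and each multiset, we compute the minimum of $\sum_{y\in Z}\varphi_y(t_y,e_y)$ over all lists of sketches with these types. At a leaf this is immediate.

Let $Z$ have children $Z_1$ and $Z_2$. A row of $Z_1$ and a row of $Z_2$ determine the squared distance between any two points that have these rows. A \emph{scheme} consists of a matrix $E$ and $m$ entries, each of which is a row of $Z_1$, a row of $Z_2$ or a column of $Z$. We require $E_{ij}$ to be the squared distance just described whenever entries $i$ and $j$ are rows of different children.

A row of one child determines a row of $Z$ and a column of the other child. A column of $Z$ determines a column of each child. So a scheme induces a type at each of $Z$, $Z_1$ and $Z_2$. Every $Z$-sketch has a scheme and restricts to sketches of the induced types at the children. Conversely, any two sketches of these types combine to a $Z$-sketch with that scheme. Restriction preserves all $t_y$ and $e_y$. The table of $Z$ is thus obtained by trying all multisets of $t$ schemes and adding the corresponding entries of the two child tables. Tracing back from the root yields the tuples.
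\end{proof}

\subsection{Completeness}\label{sec:compl}

\begin{lemma}\label{lem:compl}
For some offset $\xi$, we have $T_P(k)\le(1+O(\varepsilon))\OPT$.
\end{lemma}
\begin{proof}
Fix an optimal clustering, and let $\rho_x$ be the distance from $x$ to the centroid of its cluster. Define $i(x)$ by $d_{i(x)}<2\rho_x\le d_{i(x)+1}$. If $\rho_x=0$, let $i(x)=-\infty$ and $d_{i(x)}=0$. For $\rho_x>0$, as $\xi$ varies, $d_{i(x)}$ runs through the $\ell$ largest powers of two below $2\rho_x$. Their squares sum to less than $6\rho_x^2$. So we can fix $\xi$ with
\begin{equation}\label{eq:shift}
\sum_{x\in P}d_{i(x)}^2\le6\,\OPT/\ell\le6\varepsilon^2\,\OPT .
\end{equation}

For a cluster $C$, let $C'$ consist of its points with the least value of $i(x)$. The mean $\mu$ of $m$ independent uniform samples from $C'$ satisfies $\mathbb{E}\sum_{x\in C'}\|x-\mu\|^2=(1+1/m)\cost(C')$, as observed in~\cite{IKI94}. Choose a tuple from $C'$ that does at least as well as this expectation. Put $\rho'_x=\|x-\mu\|$ for $x\in C'$ and $\rho'_x=\rho_x$ for $x\in C\setminus C'$. Then $\sum_{x\in P}\rho_x'^2\le(1+\varepsilon)\OPT$. If $x\in C\setminus C'$, then all of $C'$ lies within distance $d_{i(x)}/2$ of the centroid of $C$. Hence $\|x-\mu\|\le\rho'_x+d_{i(x)}$ for every $x\in C$.

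Say that a cell \emph{holds} one of these $k$ tuples if it contains all of its entries. At each cell that holds some tuples, replace their entries by the representatives of the children containing them, and use this list in~\eqref{eq:rec}. A tuple becomes $(y,\dots,y)$ exactly when $K_y$ holds it. Unrolling the recursion bounds $T_P(k)$ by a sum of one charge per point. The charge of $x$ is $0$ if the leaf $\{x\}$ holds a tuple, which is the case if $\rho_x=0$. Otherwise, let $j+1$ be the lowest level at which the cell of $x$ holds a tuple, and let $y$ represent the cell of $x$ at level $j$. Then $x$ is charged $(1+\varepsilon)e_y+128d_j^2/\varepsilon$.

Let $x\in C$ be a point of the latter sort, and let $i=i(x)$. Every $z\in C'$ satisfies $\|x-z\|\le\rho_x+\rho_z\le d_{i+1}$. So the cell of $x$ at level $i+1$ holds the tuple of $C$, and $j\le i$. If $j<i$, then $\sqrt{e_y}\le4d_{j+1}\le4d_i$. If $j=i$, then passing to representatives moves each of $x$ and $\mu$ by at most $4d_i$. In both cases $\sqrt{e_y}\le\rho'_x+9d_i$. The charge of $x$ is therefore at most $(1+\varepsilon)^2\rho_x'^2+O(d_i^2/\varepsilon)$. Summing over $x$ and using~\eqref{eq:shift} proves the lemma.
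\end{proof}

\subsection{Soundness}\label{sec:sound}

\begin{lemma}\label{lem:sound}
For every cell $K$ and $1\le t\le k$, one can compute at most $t$ centers in the convex hull of $K$ that serve $K$ at cost at most $T_K(t)$.
\end{lemma}
\begin{proof}
For a leaf, take its point. Otherwise, let $K$ have level $j+1$ and take a list that attains $T_K(t)$. Place a center at the mean of every nonconstant tuple. For each $y$ with $t_y\ge1$, add the centers that induction provides for $K_y$ and $t_y$. They serve $K_y$ at cost at most $T_{K_y}(t_y)$, and they lie within distance $4d_j$ of $y$. So the mean of every tuple is within distance $4d_j$ of a center. If $t_y=0$, then each point of $K_y$ pays at most
\[
(\sqrt{e_y}+8d_j)^2\le(1+\varepsilon)e_y+64(1+1/\varepsilon)d_j^2\le(1+\varepsilon)e_y+128\,d_j^2/\varepsilon .\qedhere
\]
\end{proof}

The algorithm takes the offset with the least $T_P(k)$ and returns the centers of Lemma~\ref{lem:sound}. By Lemma~\ref{lem:compl}, their cost is at most $(1+O(\varepsilon))\OPT$. For fixed $\alpha$ and $\varepsilon$ the running time is polynomial, which proves Theorem~\ref{thm:main}.

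\appendix

\section{Proof of Theorem~\ref{thm:two}}\label{app:two}

In this appendix, constants depend only on $\alpha$. Scale the two squared distances to $2\lambda'-2$ and $2\lambda'$. Then $1<\lambda'\le\lambda:=\alpha^2/(\alpha^2-1)<2$. Let $G$ be the graph on $P$ that joins points at the smaller distance, and let $A$ be its adjacency matrix. Let $g(C)$ be the average degree of $G[C]$. Then
\[
\cost(C)=\lambda'(|C|-1)-g(C),
\]
so we have to maximize $\sum_ig(C_i)$ over all partitions into $k$ nonempty clusters.

Put $M=\lambda I+A$. If the entries of $z\in\mathbb{R}^P$ sum to zero, then
\begin{equation}\label{eq:psd}
z^TMz\ge z^T(\lambda'I+A)z=\Bigl\|\sum_xz_xx\Bigr\|^2\ge0 .
\end{equation}
In particular, $M$ has at most one negative eigenvalue.

\begin{lemma}\label{lem:pieces}
In polynomial time, one can find a set $X$ of constant size and a partition of $P\setminus X$ into \emph{pieces} of size at most a constant $c$, with the following property. Each piece has a distinguished point, its \emph{root}. The roots are partitioned into cliques, called \emph{hubs}. The only edges between different pieces are the edges inside hubs.
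\end{lemma}
\begin{proof}
Fix an integer $p>2/(2-\lambda)$ and write $u_B=\one_B/|B|$. Inequality~\eqref{eq:psd} excludes two configurations.
\begin{itemize}
\item A point $x$ adjacent to all of an independent set $B$ of size $p$. Here $z=\one_x-u_B$ gives $z^TMz=\lambda-2+\lambda/p<0$.
\item Two nonadjacent points $x,y$ adjacent to all of a clique $B$ of size $p$. Here $z=\one_x+\one_y-2u_B$ gives $z^TMz=2\lambda-4+4(\lambda-1)/p<0$.
\end{itemize}
By the second item, every $p$-clique lies in a unique maximal clique. So two maximal cliques share fewer than $p$ points, and a point outside a maximal clique has fewer than $p$ neighbors in it. Call a maximal clique \emph{big} if it has at least $t$ points, where $t>2p^2$ is a constant chosen below. The big cliques can be listed in polynomial time. A point lies in fewer than $p$ of them. Otherwise we could greedily pick pairwise nonadjacent points, one from each of $p$ such cliques and outside the others, contrary to the first item.

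Let $M'=M-\sum_{Q\text{ big}}\one_Q\one_Q^T$, and let $H$ join distinct $x,y$ if $M'_{xy}\ne0$. The graph $H$ has constant maximum degree. Indeed, the $G$-neighbors of $x$ that share no big clique with $x$ contain no $t$-clique and no independent $p$-set, and fewer than $p^3$ points share two big cliques with $x$.

For big $Q,Q'$ we have $\one_x^TMu_Q=[x\in Q]+O(1/t)$ and $u_Q^TMu_{Q'}=[Q=Q']+O(1/t)$. So the vectors $z_x=\one_x-\sum_{Q\ni x}u_Q$, with the sum over big cliques, satisfy $z_x^TMz_y=M'_{xy}+O(1/t)$. The matrix $(z_x^TMz_y)$ has at most one negative eigenvalue. The principal submatrices of $M'$ of order at most $2p$ come from a finite set that does not depend on $t$. Hence we can fix $t$ so that none of them has two negative eigenvalues.

An \emph{obstruction} is one of the following.
\begin{itemize}
\item A point in two big cliques.
\item An induced path of $H$ without such a point that has exactly $p$ vertices.
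\item An induced path of $H$ without such a point that has between $2$ and $p$ vertices and both ends in big cliques.
\end{itemize}
The submatrix of $M'$ on an obstruction has a negative eigenvalue. In the first case its entry is at most $\lambda-2$. On a path with $l$ vertices, the alternating $\pm1$ vector has value at most $2-(2-\lambda)l$, and at most $-(2-\lambda)l$ if both ends lie in big cliques.

Let $X$ consist of one obstruction and its $H$-neighbors, or let $X=\emptyset$ if there is none. An obstruction in $P\setminus X$ would give a second negative eigenvalue. So the components of $H-X$ have diameter less than $p$, and hence constant size, and each has at most one point in a big clique. These components are the pieces. The nonempty sets $Q\setminus X$ with $Q$ big are hubs. A piece that meets no big clique gets an arbitrary root, which forms a hub by itself.
\end{proof}

Let $\Lambda=\max(16,2c+2)$. Call a cluster \emph{small} if it avoids $X$, is connected in $G$, and has fewer than $c\Lambda$ points. Call it \emph{simple} if it is small or is a subset of a hub.

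\begin{lemma}\label{lem:simple}
Some optimal clustering has only a constant number of clusters that are not simple.
\end{lemma}
\begin{proof}
Take an optimal clustering with the fewest non-simple clusters. At most $|X|$ of them meet $X$. For each other non-simple cluster $C$, let $q(C)$ be the largest number of points of $C$ in one hub.

\emph{Clusters with $q(C)<\Lambda$.}
All components of such a cluster are small. So the largest value $a$ of $g$ on a component comes from a set of constant size. Suppose that $C$ and $C'$ have the same $a$, attained by components $K$ and $K'$ with $|K|\le|K'|$. Write $g(C)=a-b/|C|$ and $g(C')=a-b'/|C'|$, where $b,b'\ge0$. The set $C''=(C\setminus K)\cup C'$ is at least as large as $C$ and as $C'$, and $g(C'')\ge a-(b+b')/|C''|$. Thus $g(K)+g(C'')\ge g(C)+g(C')$. Since $K$ is simple, this contradicts our choice. So each value of $a$ occurs at most once.

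\emph{Clusters with $q(C)\ge\Lambda$.}
We show that there are at most $31$ of these. Write such a cluster as $C_i=K_i\cup R_i$, where $K_i$ consists of $q_i=q(C_i)$ points of one hub and $R_i$ consists of the other $u_i\ge1$ points. We assign numbers $s_y$ and $p_y$ to the points $y\in R_i$.
\begin{itemize}
\item If $y$ lies in the component of $G[C_i]$ that contains $K_i$, then $y$ is not a root. Let $s_y<c$ and $p_y\le1$ be its numbers of neighbors in $R_i$ and in $K_i$.
\item If $y$ lies in another component $K'$, let $s_y=g(K')$ and $p_y=0$. Every edge outside a hub has an end that is not a root, and this end has degree less than $c$. So $s_y\le\max(q_i-1,2c)=q_i-1$.
\end{itemize}
The sum of the $s_y$ is twice the number of edges in $R_i$. Therefore
\begin{equation}\label{eq:gain}
g(C_i)=q_i-1-\sum_{y\in R_i}\frac{q_i-1-s_y-2p_y}{q_i+u_i},
\end{equation}
and all terms of the sum are nonnegative.

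Given such clusters $C_0,\dots,C_j$ with $q_0\le q_i$ for all $i$, replace them by $K_1,\dots,K_j$ and $C_0\cup R_1\cup\dots\cup R_j$. Let $u=u_0+\dots+u_j$. Expand $g$ of the last cluster as in~\eqref{eq:gain}, counting only the edges inside $C_0$ and inside each $R_i$. The terms of $R_0$ do not increase. So the total of $g$ does not decrease, provided that for all $i\ge1$ and $y\in R_i$,
\begin{equation}\label{eq:exchange}
\frac{v}{q_0+u}\le\frac{q_i-1-s_y-2p_y}{q_i+u_i},\qquad\text{where }v=q_0-1-s_y .
\end{equation}
The right side is nonnegative, so we may assume $v\ge0$. It also increases with $q_i$, so~\eqref{eq:exchange} holds if $p_y=0$. If $p_y=1$, then $v\ge q_0/2$, and we choose the clusters as follows.

Suppose first that $16$ clusters have the same value $q_0$. Take these, and let $C_0$ have the largest $u_i$. Then $u_i\le u/2$ for $i\ge1$, and $q_0,u\ge16$. Inequality~\eqref{eq:exchange} is equivalent to $v(u-u_i)\ge2(q_0+u)$, which holds because $v(u-u_i)\ge q_0u/4$.

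Otherwise, if there are at least $32$ clusters, let $C_0$ have the least $q_i$, and take $C_1,C_2$ with $q_1,q_2\ge q_0+2$. The right side of~\eqref{eq:exchange} is then at least $v/(q_0+2+u_i)\ge v/(q_0+u)$.

In both cases we get an optimal clustering with fewer non-simple clusters, a contradiction.
\end{proof}

It remains to optimize over clusterings that consist of simple clusters and a constant number of arbitrary \emph{special} clusters. We try every number of special clusters and every assignment of $X$ to them. Call a hub together with the pieces of its roots a \emph{block}. Every simple cluster lies in one block, and there are no edges between blocks.

Within a block, a clustering marks each point as belonging to a given special cluster, to a small cluster, or to a cluster contained in the hub. A small cluster that meets several pieces contains their roots, so each piece meets at most one such cluster. These clusters therefore divide the pieces into groups of fewer than $c\Lambda$ pieces. Equip a group with its edges, roots, adjacencies to $X$, marks and small clusters. It then has one of a constant number of isomorphism types.

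We enumerate the polynomially many vectors that count the groups of each type. A vector is realizable exactly when it uses the right number of pieces of each isomorphism type. If $h$ points are marked for clusters contained in the hub, we also enumerate the number $j$ of these clusters. Together they contribute $h-j$ to the total of $g$, whatever their sizes. These data determine the number of simple clusters in the block and their total of $g$. For each special cluster, they also determine its number of points in the block, and its number of edges inside the block or from the block to $X$.

Finally, we combine the blocks by dynamic programming. A state records the number of simple clusters so far, and the numbers of points and edges of each special cluster. Its value is the largest total of $g$ over the simple clusters. There are polynomially many states. Among the final states with exactly $k$ nonempty clusters, we add the values of $g$ for the special clusters and take the best. By Lemma~\ref{lem:simple}, the result is an optimal clustering. \qed

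\end{document}
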